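# Compatibility of coherent sets of gambles in general possibility spaces: three prizes force a hypertree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when pairwise compatible coherent sets of gambles, given on finitely many arbitrary partitions of an arbitrary possibility space, are the marginals of a single coherent set. As in the theory of incomplete preferences, gambles may also depend on a prize, which is common to all partitions. We prove that, with at least three prizes, pairwise compatibility always implies compatibility if and only if the partitions form a *hypertree*. The number three is optimal: there are four partitions of a seven-element set that form no hypertree, although the implication holds for them with one or two prizes. For commuting partitions the characterization holds without prizes.

## 1. Introduction and Overview

Kohlas, Casanova and Zaffalon (2021) showed that coherent sets of gambles form an information algebra also when questions are arbitrary partitions of a possibility space, rather than groups of variables. Their starting point was the compatibility problem of Miranda and Zaffalon (2020). One coherent set is given for each question, and any two of them are marginals of a common coherent set. Are they all marginals of a common one?

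For groups of variables, the running intersection property guarantees a positive answer, and this follows from the axioms of information algebras (Casanova et al., 2022). For partitions, the corresponding structures are hypertrees and Markov trees, which are defined through conditional independence (Shafer et al., 1987; Kohlas, 2017). The axioms do not tell whether desirability really needs these structures. This is the question taken up here.

In the multivariate case, necessity is classical. It was proved by Vorob'ev (1962) for probabilities and by Beeri et al. (1983) for relations, and extended by Atserias and Kolaitis (2020, 2023) to relations over positive semirings and monoids. These proofs find an obstruction in the hypergraph of variables. General partitions come with no such hypergraph. Moreover, two partitions that do not commute can constrain each other through implications between events, even if they share no nontrivial event. Extension criteria for families of Boolean algebras are discussed by Budroni and Morchio (2010), but we know of no published converse of Vorob'ev type in this generality.

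It turns out that the literal converse is false, and that it fails by a margin which can be determined exactly. Let gambles depend also on an element of a set $Z$ of prizes, shared by all questions; the usual setting is $|Z|=1$. We prove the following.

- If $|Z|\ge3$, pairwise compatibility implies compatibility exactly on hypertrees (Theorem 6). The number of partitions is finite but arbitrary. The space may be infinite and the partitions need not commute. The same holds for strictly desirable sets, which correspond to coherent lower previsions.
- If $|Z|\le2$, hypertrees are not necessary. For precise probabilities, no finite number of prizes makes them necessary (Theorem 7).
- Without prizes, agreement on common questions implies compatibility exactly on hypertrees whose neighboring partitions commute (Theorem 23). In particular, commuting partitions need no prizes (Corollary 24).

Sufficiency is the familiar local computation argument; the contribution is necessity. Its linear part adapts ideas of Eisenbud et al. (2006) on subspace arrangements. The remaining part deals with the implications between events.

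Sections 2 and 3 contain preliminaries, and Section 4 states the main results. Sections 5 and 6 develop the two parts of the necessity proof. Section 7 treats commuting partitions. Proofs are collected in the Appendix.

## 2. Desirability

Let $\Omega$ be a nonempty set. We write $\mathcal L$ for the space of gambles, that is, bounded real functions on $\Omega$, and $\mathcal L^+$ for the set of nonnegative nonzero gambles.

**Definition 1 (Coherent set of gambles).** A set $\mathcal D\subseteq\mathcal L$ is *coherent* if it contains $\mathcal L^+$, does not contain $0$, and is closed under addition and multiplication by positive numbers. It is *strictly desirable* if, moreover, for each $f\in\mathcal D\setminus\mathcal L^+$ there is $\delta>0$ with $f-\delta\in\mathcal D$.

Strictly desirable sets are in one-to-one correspondence with coherent lower previsions (Walley, 1991). We write $\mathcal C(\mathcal K)$ for the least coherent set containing $\mathcal K$, or for $\mathcal L$ if there is none. Combination is $\mathcal D\cdot\mathcal D'=\mathcal C(\mathcal D\cup\mathcal D')$.

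A *linear prevision* is a linear functional $R$ on $\mathcal L$ with $R(f)\ge\inf f$. We identify finitely supported measures with their integrals. By a *polytope* we mean the convex hull $K$ of a nonempty finite set of finitely supported probabilities. It determines the strictly desirable set
$$\mathcal D(K)=\{f:\min_{Q\in K}Q(f)>0\}\cup\mathcal L^+ .$$

## 3. Structure of Questions and Hypertrees

Fix partitions $\mathcal P_1,\dots,\mathcal P_n$ of $\Omega$, with $n\ge2$, and put $N=\{1,\dots,n\}$. Let $\equiv_j$ be the equivalence relation of $\mathcal P_j$, and $\mathcal L_j$ the space of gambles that are constant on its blocks. Extraction is $\epsilon_j(\mathcal D)=\mathcal C(\mathcal D\cap\mathcal L_j)$. It preserves strict desirability, and for coherent sets
$$\epsilon_j(\mathcal D)=\epsilon_j(\mathcal D')\iff\mathcal D\cap\mathcal L_j=\mathcal D'\cap\mathcal L_j .$$

Conditional independence $\mathcal P\perp\mathcal P'\mid\mathcal P''$ means the following. Whenever $\omega,\omega'$ lie in one block of $\mathcal P''$, that block contains a point which is $\mathcal P$-equivalent to $\omega$ and $\mathcal P'$-equivalent to $\omega'$.

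**Definition 2 (Hypertree).** The partitions form a *hypertree* if they can be numbered so that, for each $i<n$, there is $b(i)>i$ with
$$\mathcal P_i\perp\mathcal P_{i+1}\vee\dots\vee\mathcal P_n\mid\mathcal P_{b(i)} .$$

Here $\vee$ denotes common refinement. It is convenient to have a description that does not refer to a numbering.

**Definition 3 (Gluing tree).** A tree $\tau$ on $N$ is a *gluing tree* if any blocks $B_j\in\mathcal P_j$, $j\in N$, with $B_a\cap B_b\neq\emptyset$ for all edges $ab$ of $\tau$, have a common point.

**Lemma 4.** *The partitions form a hypertree if and only if they have a gluing tree. A gluing tree, rooted at any node, gives a numbering as in Definition 2 in which the root is last and $b(i)$ is the parent of $i$.*

## 4. Compatibility of Coherent Sets of Gambles

By a *family* we always mean coherent sets $\mathcal D_1,\dots,\mathcal D_n$ with $\epsilon_j(\mathcal D_j)=\mathcal D_j$.

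**Definition 5 (Compatibility).** A family is *compatible* if there is a coherent $\mathcal D$ with $\epsilon_j(\mathcal D)=\mathcal D_j$ for all $j$. It is *pairwise compatible* if for all $i,k$ there is a coherent $\mathcal D$ with $\epsilon_i(\mathcal D)=\mathcal D_i$ and $\epsilon_k(\mathcal D)=\mathcal D_k$.

Let $Z$ be a nonempty set of *prizes*. On $\Omega\times Z$, the $j$-th partition is understood to have the blocks $B\times\{z\}$, with $B\in\mathcal P_j$ and $z\in Z$. For finite $Z$, coherent sets on $\Omega\times Z$ represent incomplete preferences over horse lotteries, where $Z$ lists the prizes other than the worst one (Zaffalon and Miranda, 2017). One may also regard $Z$ as the range of one further variable that belongs to every question.

**Theorem 6.** *Let $\mathcal P_1,\dots,\mathcal P_n$ be any partitions of $\Omega$, and let $|Z|\geq3$. The following are equivalent:*

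1. *the partitions form a hypertree;*
2. *every pairwise compatible family on $\Omega\times Z$ is compatible;*
3. *every pairwise compatible family of strictly desirable sets on $\Omega\times Z$ is compatible.*

*Item 1 implies item 2 for every nonempty $Z$.*

The theorem also limits local computation. A pairwise compatible family is left unchanged by each message $\mathcal D_k\leftarrow\mathcal D_k\cdot\epsilon_k(\mathcal D_i)$. If the family is not compatible, some $\mathcal D_j$ differs from the true marginal $\epsilon_j(\mathcal D_1\cdots\mathcal D_n)$. So, with three prizes and no hypertree, no schedule of such messages computes the marginals for all inputs.

To see that three prizes are needed, consider
$$\Omega_*=\{\omega\in\{0,1\}^4:\max(\omega_1,\omega_2)\le\min(\omega_3,\omega_4)\},$$
with the four partitions given by the coordinates. It has seven elements.

**Theorem 7.** *The four partitions of $\Omega_*$ do not form a hypertree. Nevertheless:*

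1. *if $|Z|\le2$, every pairwise compatible family on $\Omega_*\times Z$ is compatible;*
2. *for any finite $Z$, probabilities on the four partitions of $\Omega_*\times Z$ have a common extension whenever any two of them do.*

The failure with three prizes is easy to see in this example. Give the prizes equal probability, and describe a probability on the $j$-th partition by the vector $p_j=(\Pr(\omega_j=1\mid z))_{z=1,2,3}$. Two such vectors have a joint unless they violate one of $p_1,p_2\le p_3,p_4$. The four segments
$$p_1=(0,0,u),\quad p_2=(u,1-u,0),\quad p_3=(1-u,1,u),\quad p_4=(1,1-u,u),$$
each with $u\in[0,1]$, are therefore pairwise compatible. But $p_1=(0,0,1)$ forces $p_3=(0,1,1)$ and $p_4=(1,0,1)$, and then no $p_2$ is available.

## 5. Gaps and Linear Trees

All our counterexamples have the form just seen. For linear previsions, write $Q\sim_jR$ if $Q$ and $R$ agree on $\mathcal L_j$.

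**Definition 8 (Gap).** A *gap* is a list of polytopes $K_1,\dots,K_n$ such that:

- **G1.** For all $i,k$ and $Q\in K_i$, there are a finitely supported probability $R$ and $Q'\in K_k$ with $Q\sim_iR\sim_kQ'$.
- **G2.** For some $r$ and $Q_0\in K_r$, no linear prevision $R\sim_rQ_0$ agrees on every $\mathcal L_j$ with a member of $K_j$.

It suffices to check G1 for the generators of $K_i$.

**Lemma 9.** *For a gap, the strictly desirable sets $\epsilon_j(\mathcal D(K_j))$ are pairwise compatible but not compatible.*

A first source of gaps is linear. Let $V_1,\dots,V_n$ be subspaces of a real vector space, and put $V_A=\sum_{j\in A}V_j$. A *relation* is a tuple of vectors $v_j\in V_j$ with sum zero. Given a tree on $N$, the *separator* of an edge $ab$ is $V_a\cap V_b$. An *edge relation* has $v$ at $a$, $-v$ at $b$ and zero elsewhere, with $v$ in this separator.

**Definition 10 (Linear tree).** A tree on $N$ is *linear* for $V_1,\dots,V_n$ if every relation is a sum of edge relations.

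We use two reformulations.

- **L1.** A tree is linear if and only if $V_A\cap V_{N\setminus A}=V_a\cap V_b$ for each edge $ab$ with sides $A$ and $N\setminus A$. In that case $V_i\cap V_k$ lies in every separator on the path from $i$ to $k$.
- **L2.** In finite dimension, $\dim V_N\le\sum_j\dim V_j-\sum_{ab\in\tau}\dim(V_a\cap V_b)$, with equality if and only if $\tau$ is linear.

For L1, note that a relation is a sum of edge relations exactly when, for each edge, $\sum_{j\in A}v_j$ lies in its separator. For L2, note that the spaces of edge relations of different edges are independent, and apply the rank formula to the summation map.

**Definition 11 (Split relation).** A relation $(v_j)$ is *split* if there is $A\subseteq N$ such that:

1. $\operatorname{span}\{v_1,\dots,v_n\}\cap V_i\cap V_k=\{0\}$ for all $i\in A$ and $k\notin A$;
2. the nonzero $v_i$ with $i\in A$ are linearly independent, and there is at least one.

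Item 2 implies that $A\neq N$.

**Lemma 12.** *Subspaces that have no linear tree have a split relation.*

This is a variant of the theorem of Eisenbud et al. (2006) that small subspace arrangements are linearly joined. Our direct proof uses their tools, hyperplane sections and spanning trees of maximal weight. For the latter, see also Bernstein and Goodman (1981).

**Lemma 13.** *Let $\emptyset\ne F\subseteq\Omega$, and let $f_j\in\mathcal L_j$ satisfy $\sum_jf_j\le0$ on $\Omega$. If the restrictions $f_j|_F$ form a split relation among the spaces $\mathcal L_j|_F$, then there is a gap.*

Taking $F=\Omega$ gives the next result.

**Proposition 14.** *If there is no gap on $\Omega$, then $\mathcal L_1,\dots,\mathcal L_n$ have a linear tree.*

From now on, linear trees refer to $\mathcal L_1,\dots,\mathcal L_n$ unless stated otherwise.

## 6. Elementary Gambles

In this section $\Omega$ is finite. A linear tree accounts for the equations between gambles on different questions. We must also account for the inequalities. Put $W=\mathcal L_1+\dots+\mathcal L_n$ and $W^+=\{w\in W:w\ge0\}$, a pointed polyhedral cone.

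**Definition 15 (Elementary gamble).** Choose one generator of each extreme ray of $W^+$. These are the *elementary gambles*. A gamble is *local* if it lies in some $\mathcal L_j$. A tree *covers* $g$ if $g\in\mathcal L_a+\mathcal L_b$ for one of its edges $ab$.

For instance, $\omega_3-\omega_1$ is elementary on $\Omega_*$.

**Lemma 16.** *A linear tree that covers all elementary gambles is a gluing tree.*

**Lemma 17.** *If there is no gap on $\Omega\times\{1,2,3\}$, then any two elementary gambles are covered by a common linear tree.*

To pass from two elementary gambles to all of them, we study one separator at a time. Let $\tau$ be a linear tree and $S$ one of its separators. Deleting all edges with separator $S$ cuts $\tau$ into subtrees, called *pieces*. For a piece $t$, put $W_t=\sum_{j\in t}\mathcal L_j$, which contains $S$. In any relation, the entries of a piece add up to a sum of vectors carried by deleted edges. Hence
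$$W/S=\bigoplus_tW_t/S.\tag{1}$$
We write $w^t$ for the *component* of $w\in W$ in $W_t/S$.

The *core* of $t$ is $\{j\in t:S\subseteq\mathcal L_j\}$. It is nonempty, it is a subtree by L1, and its separators strictly contain $S$. A *link* is an elementary gamble that lies in no single $W_t$.

We call $(\tau,S)$ *regular* if two conditions hold. First, each link has exactly two nonzero components, and is then said to *join* the two pieces. Second, all links joining two given pieces lie in a single space $\mathcal L_a+\mathcal L_b$, with $a$ and $b$ in their cores. The *link graph* is the simple graph on the pieces whose edges are the joined pairs.

**Lemma 18.** *Suppose that any two elementary gambles are covered by a common linear tree, but no linear tree covers all of them. Then there is a regular pair $(\tau,S)$ whose link graph contains a cycle.*

A set $\Gamma$ of elementary gambles is *exposed* if some probability on $\Omega$ vanishes on the members of $\Gamma$ and is positive on all other elementary gambles.

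**Definition 19 (Prized cycle).** For a regular pair, a *prized cycle* consists of distinct pieces $t_1,\dots,t_\ell$ with $\ell\ge3$, links $g_s$ joining $t_s$ and $t_{s+1}$ (indices modulo $\ell$), and prizes $z_s\in\{1,2,3\}$, such that:

1. each set $\{g_s:z_s=z\}$ is exposed;
2. $z_{s-1}\ne z_s$ for $s=2,\dots,\ell$;
3. if $z_\ell=z_1$, the components of $g_\ell$ and $g_1$ in $t_1$ are not negative multiples of each other.

The next lemma is the reason why the number of prizes does not grow with $n$.

**Lemma 20.** *If the link graph of a regular pair contains a cycle, then there is a prized cycle.*

**Lemma 21.** *If there is a prized cycle, then there is a gap on $\Omega\times\{1,2,3\}$.*

Together, Lemmas 16, 17, 18, 20 and 21 give the finite case of necessity.

**Proposition 22.** *If $\Omega$ is finite and there is no gluing tree, then there is a gap on $\Omega\times\{1,2,3\}$.*

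## 7. Commuting Partitions

We return to an arbitrary $\Omega$, without prizes. The question common to $\mathcal P_i$ and $\mathcal P_k$ is their finest common coarsening $\mathcal P_i\wedge\mathcal P_k$. Its gambles are those in $\mathcal L_i\cap\mathcal L_k$. The two partitions *commute* if a block of $\mathcal P_i$ and a block of $\mathcal P_k$ intersect whenever they lie in the same block of $\mathcal P_i\wedge\mathcal P_k$.

Call a family *concordant* if, for all $i,k$, the sets $\mathcal D_i$ and $\mathcal D_k$ contain the same gambles from $\mathcal L_i\cap\mathcal L_k$. Pairwise compatible families are concordant.

**Theorem 23.** *For any partitions $\mathcal P_1,\dots,\mathcal P_n$ of $\Omega$, the following are equivalent:*

1. *there is a gluing tree in which adjacent partitions commute;*
2. *every concordant family is compatible;*
3. *every concordant family of strictly desirable sets is compatible.*

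Applied with $n=2$, the theorem shows that concordance and pairwise compatibility coincide for commuting partitions. This gives the last result.

**Corollary 24.** *Suppose that the partitions commute pairwise. Then every pairwise compatible family on $\Omega$ is compatible if and only if the partitions form a hypertree.*

## 8. Conclusions

Conditional independence of partitions enters information algebras as a sufficient condition for local computation. For coherent sets of gambles with at least three prizes, hypertrees are also necessary for pairwise compatibility to imply compatibility. Imprecision is essential to this, since the statement fails for precise probabilities.

One case is not settled here. For non-commuting partitions with at most two prizes, hypertrees are sufficient but not necessary, and we have no exact characterization. It would also be of interest to treat conditional assessments.

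## Appendix

We use standard facts on polyhedral cones (Ziegler, 1995). We also use the Helly property of trees: pairwise intersecting subtrees of a finite tree have a common node (Golumbic, 1980).

### Proof of Lemma 4

Given a numbering as in Definition 2, take the tree with edges $\{i,b(i)\}$, and blocks $B_j$ that meet along its edges. Let $\omega'\in\bigcap_{j>i}B_j$ and $\omega\in B_i\cap B_{b(i)}$. Conditional independence gives a point of $\bigcap_{j\ge i}B_j$. By downward induction, the tree is a gluing tree.

Conversely, root a gluing tree and number each node before its parent $b(i)$. Let $\omega\equiv_{b(i)}\omega'$. Take the blocks of $\omega$ at $i$ and its descendants, and the blocks of $\omega'$ elsewhere. Adjacent blocks meet, and a common point is the point that conditional independence requires. ∎

### Proof of Theorem 6

**1 ⇒ 2.** A gluing tree on $\Omega$ is also one on $\Omega\times Z$, so we may omit $Z$. Put $E_j=\mathcal D_j\cap\mathcal L_j$. Pairwise compatibility gives
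$$f\in E_i,\quad g\in\mathcal L_k,\quad g\ge f\ \Longrightarrow\ g\in E_k.\tag{2}$$
It suffices to prove that, for all $r$ and all $f_j\in E_j\cup\{0\}$ that are not all zero,
$$g\in\mathcal L_r,\quad g\ge\textstyle\sum_jf_j\ \Longrightarrow\ g\in E_r.\tag{3}$$
Indeed, let $\mathcal D$ consist of $\mathcal L^+$ and all gambles that dominate such a sum. By (3), $0\notin\mathcal D$, so $\mathcal D$ is coherent, and $\mathcal D\cap\mathcal L_r=E_r$ for all $r$.

Number the partitions with $r$ last. Suppose that $f_j=0$ for $j<i$ and $f_i\ne0$, where $i<n$. Put
$$\bar f_i(\omega')=\sup\{f_i(\omega):\omega\equiv_{b(i)}\omega'\}.$$
By (2), $\bar f_i\in E_{b(i)}$. If $\omega\equiv_{b(i)}\omega'$, there is a point at which $f_i$ has its value at $\omega$, while $g$ and all $f_j$ with $j>i$ have their values at $\omega'$. Hence $g\ge\bar f_i+\sum_{j>i}f_j$. Replace $f_i$ by $0$ and $f_{b(i)}$ by $f_{b(i)}+\bar f_i\in E_{b(i)}$. Repeating this step, we find that $g$ dominates a member of $E_r$. This proves (3).

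**2 ⇒ 3** is immediate.

**3 ⇒ 1.** Suppose there is no gluing tree. For each tree on $N$, choose blocks that violate Definition 3, and a point in each intersection along an edge. Let $C_j$ be the union of the blocks of $\mathcal P_j$ that contain one of these finitely many points. Then $C=\bigcap_jC_j$ is a finite union of blocks of $\mathcal P_1\vee\dots\vee\mathcal P_n$. Let $\Omega'$ contain one point from each of these blocks.

The partitions induced on $\Omega'$ have no gluing tree. Name three prizes $1,2,3$. By Proposition 22, there is a gap $(K_j)$ on $\Omega'\times\{1,2,3\}$.

We claim that it is a gap on $\Omega\times Z$. Condition G1 is clear. If a linear prevision $R$ agrees on each $\mathcal L_j$ with a member of $K_j$, it gives probability one to each $C_j\times\{1,2,3\}$, hence to $C\times\{1,2,3\}$. So it agrees on all $\mathcal L_j$ with a single probability on $\Omega'\times\{1,2,3\}$. Thus G2 is preserved, and Lemma 9 contradicts item 3. ∎

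### Proof of Theorem 7

The answers $(1,0,0,1)$ are jointly impossible, and the only impossible pair among them is the one at nodes 1 and 3. So a gluing tree must contain the edge $13$. Likewise it must contain $14$, $23$ and $24$. These edges form a cycle, so there is no gluing tree.

**Item 1.** We derive (3) from (2). The symmetries of $\Omega_*$, which include $\omega\mapsto(1-\omega_3,1-\omega_4,1-\omega_1,1-\omega_2)$, permute the nodes transitively. So let $r=1$. We may assume that $f_2,f_3,f_4$ are not all zero.

Write $f_j=u_j+v_j\omega_j$ with $u_j,v_j\in\mathbb R^Z$, and put $u=u_2+u_3+u_4$. The least $m\in\mathcal L_1$ that dominates $f_2+f_3+f_4$ is
$$m=\begin{cases}u+v_2^++v_3+v_4&\text{if }\omega_1=1,\\ u+\max(v_2+v_3+v_4,\ v_3^++v_4^+)&\text{if }\omega_1=0.\end{cases}$$
Since $g\ge f_1+m$, it suffices to show that $m\in E_1$.

For each prize, make the following changes in order. They increase the $f_j$ and leave $m$ unchanged.

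- If $v_2<0$, set $v_2=0$.
- If $v_k>0$ for $k=3$ or $k=4$, add $v_k$ to $u_k$ and set $v_k=0$.
- If $e=v_2+v_3+v_4>0$, add $e$ to $u_2$ and subtract it from $v_2$.

Now $b=v_2$, $c=-v_3$ and $d=-v_4$ are nonnegative, $b\le c+d$, and $m=u+(b-c-d)\omega_1$.

By (2), a gamble with nonnegative slope can be moved from node 2 to node 3 or 4, keeping its coefficients. One with nonpositive slope can be moved from node 3 or 4 to node 1 or 2. One with zero slope can be moved anywhere. We bring all of $f_2,f_3,f_4$ to node 1, where they add up to $m$.

*Case A: $\lambda b\le c$ and $(1-\lambda)b\le d$ for some $\lambda\in[0,1]$.* Move $\lambda f_2$ to node 3 and $(1-\lambda)f_2$ to node 4. Add $f_3$ and $f_4$ respectively, and move both sums to node 1.

*Case B: $b=\lambda c+\mu d$ with $\lambda,\mu\ge0$.* If $\lambda,\mu\le1$, move $\lambda f_3$ and $\mu f_4$ to node 2. Their sum with $f_2$ has slope zero. Move it to node 1, together with $(1-\lambda)f_3$ and $(1-\mu)f_4$. If $\lambda>1$, then $b\ge c$. Move $f_3$ to node 2 and add $f_2$; move the sum to node 4 and add $f_4$; move the result to node 1. The case $\mu>1$ is symmetric.

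One of the two cases always applies. If $b$ has at most one nonzero coordinate, Case A follows from $b\le c+d$. Otherwise $|Z|=2$ and $b$ is strictly positive. If $c/b$ and $d/b$ attain their minima at a common prize $z$, Case A holds with $\lambda=\min(1,c(z)/b(z))$. If not, they vary in opposite directions, so some positive combination of them equals $1$. This is Case B.

**Item 2.** The four probabilities have the same marginal on $Z$. Given a prize of positive probability, the conditional probabilities $p_j$ of $\omega_j=1$ satisfy $p_1,p_2\le p_3,p_4$. Take $U$ uniform on $[0,1]$, and put $\omega_j=1$ exactly when $U\le p_j$. This is the usual decomposition of a point of an order polytope (Stanley, 1986). ∎

### Proof of Lemma 9

Fix $i,k$. For each generator of $K_i$, choose a probability $R$ as in G1. Do the same with $i$ and $k$ exchanged. Let $K$ be the convex hull of all these probabilities. It has the same restrictions to $\mathcal L_i$ as $K_i$, and the same restrictions to $\mathcal L_k$ as $K_k$. So $\mathcal D(K)$ witnesses compatibility of the pair.

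Suppose that $\mathcal D$ witnesses compatibility of the whole family. The functional $\underline P(f)=\sup\{\mu:f-\mu\in\mathcal D\}$ is superlinear and dominates $\inf f$. On $\mathcal L_j$ it equals $\min_{Q\in K_j}Q(f)$. By the Hahn–Banach theorem, the restriction of $Q_0$ to $\mathcal L_r$ extends to a linear prevision $R\ge\underline P$. On each $\mathcal L_j$, $R$ dominates the lower envelope of $K_j$, so by separation it agrees there with a member of $K_j$. This contradicts G2. ∎

### Proof of Lemma 12

For each tree, choose a relation that is not a sum of edge relations. After intersecting all $V_j$ with the span of the entries of these relations, we may assume that the dimensions are finite.

We first find a subspace $\Lambda$ and a set $A\subseteq N$ such that the spaces $U_j=V_j\cap\Lambda$ satisfy
$$U_i\cap U_k=\{0\}\quad(i\in A,\ k\notin A),\qquad U_A\cap U_{N\setminus A}\ne\{0\}.\tag{4}$$
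We use induction on $n+\sum_j\dim V_j$, noting that a single subspace always has a linear tree. Give the pair $ik$ the weight $w(ik)=\dim(V_i\cap V_k)$, and consider the graph of pairs of positive weight.

Suppose this graph is disconnected, and let $J$ be a component. If $V_J\cap V_{N\setminus J}\ne\{0\}$, take $A=J$ and $\Lambda=V_N$. Otherwise, linear trees on $J$ and on $N\setminus J$, joined by any edge, would form a linear tree. So one of the two subfamilies has none. Apply the induction hypothesis to it, with $\Lambda$ inside its sum. The spaces of the other subfamily meet $\Lambda$ trivially, so (4) holds.

Suppose the graph is connected. Choose a hyperplane $\Pi$ of $V_N$ that contains none of the nonzero spaces $V_i\cap V_k$. The spaces $V'_j=V_j\cap\Pi$ have dimensions $\dim V_j-1$ and weights $w'=\max(w-1,0)$. Let $\tau$ be a tree of maximal $w$-weight, found by the greedy algorithm. Its edges have positive weight, and it also has maximal $w'$-weight, namely $w(\tau)-(n-1)$. If the $V'_j$ had a linear tree, L2 would give
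$$\dim V_N-1\ \ge\ \dim V'_N\ \ge\ \sum_j\dim V_j-n-\big(w(\tau)-n+1\big).$$
By L2 again, $\tau$ would then be linear for the $V_j$. So the $V'_j$ have no linear tree, and induction gives (4) with $\Lambda\subseteq\Pi$.

Finally, take $0\ne u\in U_A\cap U_{N\setminus A}$. Write $u=\sum_{i\in A}v_i$ with $v_i\in U_i$ and as few nonzero terms as possible. These terms are then linearly independent. Write $-u=\sum_{k\notin A}v_k$ with $v_k\in U_k$. The relation $(v_j)$ is split. ∎

### Proof of Lemma 13

Put $v_j=f_j|_F$ and $\Lambda=\operatorname{span}\{v_j\}$, and let $A$ be as in Definition 11. All measures below are finitely supported in $F$. The constant $1$ lies in every $\mathcal L_j|_F$, hence not in $\Lambda$. So there is a signed measure $\psi$ with $\psi(1)=0$ and $\psi(v_i)=1$ for all $i\in A$ with $v_i\ne0$.

Fix $i\in A$ and $k\notin A$. Consider the differences $\delta_\omega-\delta_{\omega'}$ of point masses with $\omega\equiv_i\omega'$ or $\omega\equiv_k\omega'$. A member of $\Lambda$ annihilated by all of them lies in $\mathcal L_i|_F\cap\mathcal L_k|_F$, so it is zero. Hence they span the dual of $\Lambda$. We can therefore choose signed measures $\alpha_{ik}$, vanishing on $\mathcal L_i$, and $\beta_{ik}$, vanishing on $\mathcal L_k$, such that $\psi+\alpha_{ik}+\beta_{ik}$ vanishes on $\Lambda$.

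Let $P$ be uniform on a finite subset of $F$ that contains all these supports. For small $\kappa>0$, the measures
$$Q_0=P+\kappa\psi,\qquad R_{ik}=Q_0+\kappa\alpha_{ik},\qquad Q_{ik}=R_{ik}+\kappa\beta_{ik}$$
are probabilities, and $Q_0\sim_iR_{ik}\sim_kQ_{ik}$. Let $K_j$ be the convex hull of all the $Q_{ik}$, together with $Q_0$ if $j\in A$. Then G1 holds.

Every $Q\in K_j$ satisfies $Q(f_j)\ge P(f_j)$. Choose $r\in A$ with $v_r\ne0$, so that $Q_0(f_r)>P(f_r)$. A linear prevision $R$ violating G2 would satisfy $R(\sum_jf_j)>P(\sum_jf_j)=0$. This is impossible, since $\sum_jf_j\le0$. ∎

### Proof of Lemma 16

Let the blocks $B_j$ meet along the edges of the tree. Define a functional on $W$ by $\chi(\sum_jv_j)=\sum_jv_j(B_j)$, where $v_j\in\mathcal L_j$. It is well defined, because a gamble in the separator of $ab$ has the same value on $B_a$ and $B_b$.

If an elementary gamble $g$ is covered by the edge $ab$, then $\chi(g)=g(\omega)\ge0$ for $\omega\in B_a\cap B_b$. So $\chi\ge0$ on $W^+$. If the blocks had no common point, $n-1-\sum_j1_{B_j}$ would lie in $W^+$. But $\chi$ maps it to $-1$. ∎

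### Proof of Lemma 17

Let $g,g'$ be elementary. A member $w$ of $W$ that vanishes on $\{g=0\}$ is a multiple of $g$, because $g\pm\kappa w\in W^+$ for small $\kappa>0$. The same holds for $g'$. In $\Omega\times\{1,2,3\}$, consider
$$F=(\{g=0\}\times\{1\})\cup(\{g'=0\}\times\{2\})\cup(\Omega\times\{3\}).$$
Let $V_j$ be the space of restrictions to $F$ of the gambles measurable for the $j$-th partition. It is a direct sum over the three prizes.

Suppose that the $V_j$ have no linear tree. Take a split relation by Lemma 12, and extend its entries to measurable gambles $f_j$. At the three prizes, $\sum_jf_j$ equals $\mu g$, $\mu'g'$ and $0$, for some reals $\mu,\mu'$. Changing sign at one prize is a linear automorphism that preserves each $V_j$, so it preserves split relations. We may thus assume $\mu,\mu'\le0$. Lemma 13 then gives a gap, contrary to the hypothesis.

So the $V_j$ have a linear tree $\tau$. It is linear for each of the three summands, in particular for the $\mathcal L_j$ themselves.

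Write $g=\sum_ju_j$ with $u_j\in\mathcal L_j$. On $\{g=0\}$ the $u_j$ form a relation, which is a sum of edge relations. Extending their entries to $\Omega$, we write $g$ as a sum of gambles that vanish on $\{g=0\}$, each of which is local or lies in $\mathcal L_a+\mathcal L_b$ for an edge $ab$. Each is a multiple of $g$, and one is nonzero. So $\tau$ covers $g$, and likewise $g'$. ∎

### Proof of Lemma 18

Let $\tau$ be a linear tree that covers as many elementary gambles as possible. Consider all triples $(g,a,b)$ such that $g\in\mathcal L_a+\mathcal L_b$ is elementary and not covered by $\tau$, and $ab$ is an edge of some linear tree $\tau'$. Choose one, $(g_0,a_0,b_0)$, for which $S=\mathcal L_{a_0}\cap\mathcal L_{b_0}$ has least dimension.

The path from $a_0$ to $b_0$ in $\tau$ has an edge whose ends lie on opposite sides of $a_0b_0$ in $\tau'$. By L1, applied to both trees, its separator is $S$. So $S$ is a separator of $\tau$, and $a_0,b_0$ lie in the cores of different pieces.

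If $a,b$ lie in the cores of different pieces, an elementary gamble in $\mathcal L_a+\mathcal L_b$ is either local or has two nonzero components. In particular, $g_0$ is a link.

*Each link joins two cores.* Let $g$ be a link. Take an edge $cd$ of a linear tree with $g\in\mathcal L_c+\mathcal L_d$, using $\tau$ if possible. The nodes $c,d$ lie in different pieces $t,t'$, so $\mathcal L_c\cap\mathcal L_d\subseteq S$ by (1). Equality holds, either because $cd$ is a deleted edge or by the choice of $S$. Thus $c,d$ lie in the cores.

Write $g=p+q$ with $p\in\mathcal L_c$ and $q\in\mathcal L_d$. Let $X_g$ be the set of nodes $j$ in the core of $t$ with $p\in\mathcal L_j$. Define $Y_g$ similarly for $t'$ and $q$. Both are subtrees of $\tau$, by L1. By (1), nodes $a,b$ of the two cores satisfy $g\in\mathcal L_a+\mathcal L_b$ exactly when $a\in X_g$ and $b\in Y_g$.

*Regularity.* Let $g,g'$ join $t$ and $t'$, and let $\tau'$ be a linear tree covering both. Say $g$ is covered by its edge $ab$. If $c,d$ were both on the side of $a$, L1 would put the $\mathcal L_b$-summand of $g$ in $\mathcal L_a$, and $g$ would be local. The same holds for the side of $b$. So $ab$ is on the path from $c$ to $d$ in $\tau'$, and $S\subseteq\mathcal L_a\cap\mathcal L_b$. By (1), $ab$ connects the cores of $t$ and $t'$. So does the edge that covers $g'$.

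These two edges coincide. Indeed, each has separator $S$. By L1, two nodes of one core are connected in $\tau'$ by edges whose separators strictly contain $S$. So two distinct edges between the two cores would produce a cycle in $\tau'$.

Hence $X_g\cap X_{g'}$ and $Y_g\cap Y_{g'}$ are nonempty. The Helly property shows that $(\tau,S)$ is regular.

*The cycle.* Suppose that the link graph is a forest, and extend it to a tree on the pieces. Replace the deleted edges of $\tau$ by one edge between cores for each edge of this tree, choosing the ends given by regularity where there are links. All new edges have separator $S$, so the resulting tree is linear by L2. It covers all links. It also covers all other elementary gambles covered by $\tau$, since those covered by a deleted edge are local. As it covers $g_0$, this contradicts the choice of $\tau$. ∎

### Proof of Lemma 20

A *face* is a nonempty set $F=\{h=0\}$ with $h\in W^+$. Let $\mathcal G(F)$ be the set of elementary gambles that vanish on $F$. The map sending $F$ to the cone generated by $\mathcal G(F)$ is an order-reversing bijection onto the proper faces of the cone $W^+$. Let $G(F)$ be the graph on the pieces formed by the links in $\mathcal G(F)$.

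Call $F$ *full* if it meets every block of every partition. Then a local gamble is determined by its values on $F$. The set $\Omega$ is a full face.

We use the following test for exposure. Suppose that $h=\sum_{g\in\Gamma}g$ has a zero, and that every representation of $h$ as a positive combination of elementary gambles uses only $\Gamma$. Then the uniform probability on $\{h=0\}$ exposes $\Gamma$. Indeed, if an elementary $g'$ vanishes on this set, then $h-\kappa g'\in W^+$ for small $\kappa>0$, so $g'\in\Gamma$.

**Step 1: cuts.** Divide the pieces into two sides, and let $a,b$ be core nodes on opposite sides. Suppose $w\in\mathcal L_a+\mathcal L_b$ is written as $w'+w''$, where $w'$ lies in the sum of the $W_t$ on the side of $a$, and $w''$ in that on the side of $b$. By (1), such a decomposition is unique modulo $S$. Hence
$$w'\in\mathcal L_a,\qquad w''\in\mathcal L_b.\tag{5}$$
Say that an elementary gamble *crosses* the cut if it is a link joining the two sides. If $F$ is full and $w$ is a linear combination of non-crossing members of $\mathcal G(F)$, then $w=0$. For in that case we can take $w'$ and $w''$ vanishing on $F$, and by (5) they are local.

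**Step 2: forests.** *If $F$ is full and $G(F)$ is a forest, then any set $\Gamma\subseteq\mathcal G(F)$ of links on distinct edges is exposed.*

Take a representation $\sum_{g\in\Gamma}g=\sum_{g'}\mu_{g'}g'$ with positive coefficients. All $g'$ that occur lie in $\mathcal G(F)$. For an edge $e$ of the forest, let $w$ be the difference between the terms on $e$ on the left and those on the right. By regularity, $w\in\mathcal L_a+\mathcal L_b$ for core nodes $a,b$ at the ends of $e$. Choose a cut crossed by no other edge of the forest. Step 1 gives $w=0$.

By extremality and positivity, the right-hand side therefore contains no link outside $\Gamma$. Its remaining terms are nonnegative and add up to zero, so there are none.

Step 2 has the following consequence.

> $(*)$ Let $F$ be full, with $G(F)$ a forest. If some link joins two pieces that are connected but not adjacent in $G(F)$, then there is a prized cycle.

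Indeed, choose links of $\mathcal G(F)$ along the connecting path, and give them the prizes 1 and 2 alternately. Give prize 3 to the closing link, which is exposed on its own.

**Step 3: a minimal full face.** *If $F_0$ is a minimal full face, then the two pieces joined by any link $g$ are connected in $G(F_0)$.*

Let $F_0=\{h=0\}$. Consider the cone of nonnegative functions in $W|_{F_0}$, and let $w|_{F_0}$ generate an extreme ray. Its zero set is that of $w+Ch\in W^+$ for large $C$. So this set is empty or a smaller face, and it misses some block $B$ of one of the partitions. By extremality, $w$ is a positive multiple of $1_B$ on $F_0$.

It follows that $g$ agrees on $F_0$ with a sum of nonnegative local gambles. The difference is a linear combination of members of $\mathcal G(F_0)$, as one sees by adding a large multiple of $h$.

Suppose that some cut is crossed by $g$ and by no member of $\mathcal G(F_0)$. Grouping terms by sides gives $g=w'+w''$ with $w',w''\ge0$ on $F_0$. By (5) both are local, hence nonnegative on $\Omega$. By extremality $g$ is local, a contradiction.

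If $G(F_0)$ is a forest, the link graph has an edge outside it, and $(*)$ finishes the proof. Otherwise, choose a maximal face $F\supseteq F_0$ such that $G(F)$ contains a cycle. Every strictly larger face is full and its graph is a forest. We may assume that $(*)$ applies to none of them.

**Step 4: the cone of $F$.** Consider any facet of the cone generated by $\mathcal G(F)$. It is generated by $\mathcal G(H)$ for a face $H\supsetneq F$. Choose a link $g\in\mathcal G(F)$ whose edge is not in the forest $G(H)$. Since $(*)$ does not apply, some cut is crossed by $g$ and by no member of $\mathcal G(H)$.

Every $g'\in\mathcal G(F)\setminus\mathcal G(H)$ crosses this cut. For $g$ lies in the span of $g'$ and $\mathcal G(H)$, so otherwise Step 1 would give $g=0$. Thus $\mathcal G(H)$ consists exactly of the non-crossing members of $\mathcal G(F)$.

The cone is pointed and has dimension at least two. So no extreme ray lies in all facets, and distinct extreme rays lie in distinct sets of facets. Consequently $\mathcal G(F)$ consists of links only, one for each edge of $G(F)$. Let $\nu$ be the number of edges in a spanning forest of $G(F)$. Since $G(H)$ together with the edge of $g$ is a forest,
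$$\dim\operatorname{span}\mathcal G(F)\le|\mathcal G(H)|+1\le\nu.\tag{6}$$

**Step 5: an orientation.** Each nonzero component of a link is represented by some $p\in\mathcal L_a\setminus S$, where $S\subseteq\mathcal L_a$. Since $F$ is full, $p|_F\notin S|_F$. So there is a signed measure $\lambda$ on $F$ that vanishes on $S$ and on none of these finitely many components.

Put $\Theta(w)=(\lambda(w^t))_t$ for $w\in W$. For $g\in\mathcal G(F)$ we have $\lambda(g)=0$. After scaling $g$ by a positive number and orienting its edge, we may therefore assume
$$\Theta(g)=e_{\rm head}-e_{\rm tail},$$
where the $e_t$ are the unit vectors. These vectors span a space of dimension $\nu$. By (6), $\Theta$ is injective on the span of $\mathcal G(F)$. In particular there is no directed cycle, because its links would add up to zero.

Let $t_1$ be a piece with outgoing edges but no incoming ones. The functional $-\lambda(w^{t_1})$ equals $1$ on the links of $\mathcal G(F)$ at $t_1$, and $0$ on the others. So the others form $\mathcal G(H)$ for a face $H\supsetneq F$, and $G(H)$ is a forest.

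A cycle of $G(F)$ must therefore pass through $t_1$. Let its pieces be $t_1,\dots,t_\ell$ and its links $g_1,\dots,g_\ell$. Give $g_2,\dots,g_{\ell-1}$ the prizes 1 and 2 alternately. These two classes are exposed by Step 2, applied to $H$. Give prize 3 to $g_1$ and $g_\ell$. Their components in $t_1$ both have $\lambda$-value $-1$, so item 3 of Definition 19 holds.

It remains to show that $\{g_1,g_\ell\}$ is exposed. A positive representation of $g_1+g_\ell$ uses only members of $\mathcal G(F)$. Under $\Theta$ it becomes a flow from $t_1$ to $t_2$ and $t_\ell$ in an acyclic directed graph, so it decomposes into directed paths from $t_1$ to these two pieces. By injectivity, the links on each path add up to $g_1$ or $g_\ell$. By extremality, the path consists of that link alone. ∎

### Proof of Lemma 21

Identify gambles on $\Omega\times\{1,2,3\}$ with triples of gambles on $\Omega$. The measurable ones form the spaces $\mathcal L_j^3$, whose sum is $W^3$. By (1), $W^3/S^3=\bigoplus_tU_t$, where $U_t=(W_t/S)^3$.

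Write $s$ for the piece $t_s$. Let $\hat g_s$ equal $g_s$ at prize $z_s$ and zero at the other prizes. Denote its two components by $\alpha_s\in U_s$ and $\beta_{s+1}\in U_{s+1}$. The cone $(W^+)^3$ is generated by elementary gambles placed at single prizes. By item 1 of Definition 19, some probability $P$ vanishes on all $\hat g_s$ and is positive on all other generators.

A *direction* is a tuple $d=(d_t)$ of linear functionals on the spaces $U_t$, regarded as a functional on $W^3$. Call it *admissible* if
$$d_s(\alpha_s)+d_{s+1}(\beta_{s+1})\ge0\qquad(s=1,\dots,\ell).$$
In that case, for small $\kappa>0$, the functional $P+\kappa d$ is nonnegative on $(W^+)^3$ and maps the constant $1$ to $1$. By Farkas' lemma it is the restriction of a probability $Q_d$. We use finitely many directions, so one $\kappa$ serves for all. If $d_t=d'_t$, then $Q_d\sim_jQ_{d'}$ for every node $j$ of $t$.

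By item 2 of Definition 19, $\alpha_s$ and $\beta_s$ are linearly independent for $s\ge2$. By item 3, the nonzero vectors $\alpha_1$ and $\beta_1$ are not negative multiples of each other. So there are functionals on $U_s$ with
$$\rho_s(\alpha_s),\ \rho_s(\beta_s)>0\quad(s\ge1),\qquad\varphi_s(\alpha_s)>0>\varphi_s(\beta_s)\quad(s\ge2).$$
Put $\varphi_1=\rho_1$. These conditions are open, and separators in a core strictly contain $S$. So we may also require that $\varphi_s$ does not vanish identically on $(\mathcal L_a\cap\mathcal L_b)^3$ for any edge $ab$ in the core of $s$.

Scale $\varphi_3,\dots,\varphi_\ell$ in turn so that
$$\varphi_s(\alpha_s)=-\varphi_{s+1}(\beta_{s+1})\qquad(2\le s<\ell).$$
Scale each $\rho_s$ so that its two values exceed all $|\varphi_u(\alpha_u)|$ and $|\varphi_u(\beta_u)|$ with $u\ge2$. Choose $\delta>0$ with
$$\delta\rho_1(\alpha_1)\le-\varphi_2(\beta_2),\qquad\delta\rho_1(\beta_1)\le\varphi_\ell(\alpha_\ell).$$
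The following directions, taken to be zero on all other pieces, are then admissible:
$$d^\pm=(\rho_1,\pm\varphi_2,\dots,\pm\varphi_\ell),\qquad d^0=(-\delta\rho_1,\rho_2,\dots,\rho_\ell).$$
So is the direction $d^{(s)}$ obtained from $d^0$ by replacing $\rho_s$ with $-\varphi_2$ if $s=2$, and with $\varphi_s$ if $3\le s\le\ell$.

Let $K_j$ be the convex hull of $Q_{d^+}$ and $Q_{d^-}$, together with $Q_{d^0}$ if $j$ lies in piece 1.

*Condition G1.* We need only consider $Q=Q_{d^0}$, with $i$ in piece 1 and $k$ outside it. If $k$ lies in piece $s$ of the cycle, take $R=Q_{d^{(s)}}$. Otherwise take $R=Q_{d^0}$.

*Condition G2.* Take $r$ in the core of piece 1 and $Q_0=Q_{d^0}$, and suppose that $R$ violates G2. For each node $j$ in the core of piece $s$, we have $R=P+\kappa\sigma\varphi_s$ on $\mathcal L_j^3$ for some real $\sigma$. Adjacent nodes of the core have the same $\sigma$, because $\varphi_s$ does not vanish on their separator. So one number $\sigma_s$ serves the whole core, and $\sigma_1=-\delta$.

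Each $\hat g_s$ is a sum of gambles on two core nodes, and $R(\hat g_s)\ge0=P(\hat g_s)$. Hence
$$\sigma_s\varphi_s(\alpha_s)+\sigma_{s+1}\varphi_{s+1}(\beta_{s+1})\ge0\qquad(s=1,\dots,\ell).$$
The case $s=1$ gives $\sigma_2<0$. The cases $2\le s<\ell$ give $\sigma_2\ge\dots\ge\sigma_\ell$. The case $s=\ell$ gives $\sigma_\ell>0$. This is a contradiction. ∎

### Proof of Theorem 23

**1 ⇒ 2.** In the proof of Theorem 6, pairwise compatibility was used only to obtain $\bar f_i\in E_{b(i)}$. If $\mathcal P_i$ and $\mathcal P_{b(i)}$ commute, then $\bar f_i$ is the supremum of $f_i$ over the blocks of $\mathcal P_i\wedge\mathcal P_{b(i)}$. So it lies in $E_i\cap\mathcal L_{b(i)}$, and concordance suffices.

**2 ⇒ 3** is immediate.

**3 ⇒ 1.** By Lemma 9 there is no gap, so Proposition 14 gives a linear tree $\tau$. Take blocks $B_j$ such that, for each edge $ab$, the blocks $B_a$ and $B_b$ lie in one block of $\mathcal P_a\wedge\mathcal P_b$. We claim that they have a common point.

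Choose $\omega_j\in B_j$. By L1, a gamble $f\in\mathcal L_i\cap\mathcal L_k$ lies in every separator between $i$ and $k$, so $f(\omega_i)=f(\omega_k)$. The strictly desirable sets $\epsilon_j(\mathcal D(\{\delta_{\omega_j}\}))$ are therefore concordant, hence compatible. So some coherent set contains all the gambles $1_{B_j}-1+1/n$. Their sum must be positive somewhere, which proves the claim.

In particular, $\tau$ is a gluing tree. Finally, let $ab$ be an edge, and let $B_a,B_b$ lie in one block of $\mathcal P_a\wedge\mathcal P_b$. Moving outward from $ab$, choose at every other node a block that meets the block chosen at the preceding node. The claim gives $B_a\cap B_b\ne\emptyset$. So $\mathcal P_a$ and $\mathcal P_b$ commute. ∎
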